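# On Rectified Pooling and the Limits of Frequency Selectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional square-pooling unit is driven near-optimally by a sinusoid, whatever its filter. We ask how much of this guarantee survives when squaring is replaced by rectification. For a bias-free unit with absolute-value or ReLU rectification and average pooling, we construct a fixed two-row filter whose near-optimal norm-one inputs become orthogonal to every sinusoid as the pooling region grows. The same filter holds all sinusoids to a fraction of the optimal activation arbitrarily close to $2\sqrt2/\pi$. Two rows are necessary, and no zero-sum filter achieves a smaller fraction. We also show that frequency selectivity of a single rectified unit is undecidable. The filters are wide and specially designed, and we make no claim about typical random filters.

## 1. Introduction

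Jarrett et al. (2009) observed that convolutional networks with untrained filters recognize objects well, and that their units often prefer sinusoidal gratings. Saxe et al. (2011) explained this preference for square pooling. For *every* filter, they showed that a sinusoid is an optimal input under circular convolution and a near-optimal input under valid convolution. Frequency selectivity is thus supplied by the architecture.

The networks of Jarrett et al., however, rectify their filter responses, as do most later networks. With a sinusoidal filter, a rectified unit still measures a Fourier amplitude (Torralba & Weiss, 2026). For general filters two questions remain: (1) Does rectified pooling guarantee any frequency selectivity, however weak? (2) If not, can we tell which filters have it?

Section 2 answers the first question with a filter whose near-optimal inputs have no sinusoidal component in the limit of large pooling regions. It also gives two bounds showing that the example is extremal. Section 3 shows that no algorithm answers the second question.

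Our method draws on aperiodic tilings (Berger, 1966; Mozes, 1989). These have been used to build lattice models whose ground states are not periodic (Radin, 1986), lack diffraction peaks (Radin, 1991), or have undecidable energy (Wang & Navascués, 2017). Wolff & Levine (2014) gave a binary ground state with a flat spectrum. Such constructions are free to choose the states at each site or the form of the interaction. A pooling unit allows only two states, pair interactions and no external field, and its couplings must be the autocorrelation of one filter. Our main task is to force a tiling under these restrictions without leaving behind any periodic component.

## 2. A Filter Whose Optimal Inputs Contain No Sinusoid

Consider one pooling unit that views a region $x\in\mathbb R^{n\times n}$ with $\|x\|=1$. The filter $f$ is fixed while $n$ grows. The activation is
$$p(x)=\frac1n\sum_t\sigma\big((f*x)_t\big),$$
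where $\sigma(y)=|y|$ or $\sigma(y)=\max(y,0)$, and the convolution is circular or valid, with stride one. This is average pooling of the image $nx$, whose pixels have mean square one.

Write $p^*=\max_x p(x)$. A *sinusoid* is a norm-one array proportional to $\cos(2\pi\,\omega\cdot t+\phi)$ with $\omega\in n^{-1}\mathbb Z^2$. We define the *selectivity* of $f$ by
$$S(f)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup\{\langle x,u\rangle:\ p(x)\ge p^*-\epsilon,\ u\text{ a sinusoid}\}.$$
Positive selectivity asks only that some near-optimal inputs keep some correlation with a sinusoid. For square pooling, the theorems of Saxe et al. give $S(f)=1$ for all $f$.

Two reductions will be used throughout. Valid convolution omits $O(n)$ of the circular responses, so by Cauchy–Schwarz the two activations differ by $O(n^{-1/2})$ and give the same $S(f)$. Also, if the entries of $f$ sum to zero, the circular ReLU activation is exactly half the absolute-value activation.

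**Theorem 2.1** *For every $\eta>0$ there is a two-row integer filter $f$ with zero sum such that, for either rectifier and either convolution:*

*(a) $S(f)=0$;*

*(b) for all large $n$, every sinusoid $u$ satisfies $p(u)\le(2\sqrt2/\pi+\eta)\,p^*$.*

The square-pooling guarantee therefore fails in two ways.

1. Near-optimal inputs are asymptotically orthogonal to every input with a bounded number of frequencies. In particular, no fixed periodic pattern is near-optimal.
2. The best sinusoid loses about a tenth of the activation, however large the pooling region is.

The idea of the proof is as follows. Maximizing $p$ amounts to choosing the signs of the filter responses. We design a filter for which the best sign patterns, after every other column is flipped, are wide stripes. Small displacements of the stripe edges record the tiles of a tiling, and the filter rewards correctly matched neighbors. Because the edges are sparse, one filter can run many matching tests without interference. Finally, we choose tiles that force the phase of the stripes to wander. The input then looks like a grating locally, but each Fourier coefficient cancels over large distances. That unbounded wandering can destroy diffraction peaks was observed by Aubry et al. (1988). Appendix A gives the details.

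### 2.1. The Example is Extremal

**Proposition 2.2** *(a) For either rectifier, a nonzero filter with one row of length $k$ has $S(f)\ge2^{-(k-1)/2}$.*

*(b) Under circular convolution, some sinusoid has $p(u)\ge(2\sqrt2/\pi)\,p^*$. This holds for every filter with the absolute value, and for every zero-sum filter with the ReLU.*

Neither the number of rows nor the constant in Theorem 2.1 can therefore be lowered. Part (a) uses the classical periodicity of one-dimensional ground states (Radin & Schulman, 1983).

## 3. Which Filters are Frequency Selective?

For square pooling, the optimal input is read off the spectrum of the filter. For rectified pooling there can be no comparable rule, even an approximate one.

**Theorem 3.1** *For either rectifier, no algorithm can take a two-row, zero-sum integer filter, promised to satisfy $S(f)=0$ or $S(f)>0.9$, and decide which holds.*

Drawing the weights at random does not restore an almost-sure bound.

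**Corollary 3.2** *Fix either rectifier and any sufficiently large $k$. Let $f\in\mathbb R^{k\times k}$ have independent standard Gaussian entries. Then $\Pr(S(f)<\eta)>0$ for every $\eta>0$.*

This probability may be extremely small. Proposition 2.2 and the two results of this section are proved in Appendix B.

## 4. Conclusion

Frequency selectivity for arbitrary filters depends on the squaring nonlinearity. With rectification, a sinusoid still attains 90% of the optimal activation for any zero-sum filter, but the best inputs can be asymptotically orthogonal to every sinusoid. Two rows of weights suffice for this, and also make the property undecidable.

Our filters are very wide, and part (a) of Theorem 2.1 concerns pooling regions far larger than the filter. We do not know whether selectivity can vanish for a small filter or on an open set of filters.

## A. Proof of Theorem 2.1

It suffices to treat the absolute value and circular convolution, and to find a zero-sum filter with rational entries.

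Write $e(y)=e^{2\pi\mathrm iy}$, and $[\,\cdot\,]$ for an indicator. Let $(Xs)_t=s_{t+(1,0)}$ and $(Ys)_t=s_{t+(0,1)}$. For a Laurent polynomial $F(X,Y)$, let $\|F\|_1$ be the sum of the absolute values of its coefficients. The adjoint $F^*$ is convolution with the coefficient array of $F$. We use the standard duality (see, e.g., McCoy & Tropp, 2011)
$$\frac1n\sum_t|(F^*x)_t|=\max_{s\in\{\pm1\}^{n\times n}}\frac1n\langle x,Fs\rangle.\tag1$$
The optimal activation is thus $\max_s\|Fs\|/n$.

For a sign pattern $s$, put $w=\frac12(X-1)s$. A site $t$ with $w_t\ne0$ is a *wall*, of sign $w_t$.

### A.1. Recording Tiles in Displacements

A *tile set* is a finite set with lists of permitted horizontal and vertical neighbors. Each tile $a$ carries a bit $b(a)$, and permitted vertical neighbors carry equal bits.

Cut each tile into pieces $(a,u,v)$ with $0\le u<8$ and $0\le v<2$. The matching rules for pieces make $u$ count modulo 8 along rows and $v$ count modulo 2 along columns, with the other coordinate unchanged. They keep $a$ fixed within a block and impose the original rules between blocks. Tilings by pieces are then cut-up tilings by tiles, and the pieces in any $3\times2$ window are distinct.

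Give the piece $(a,u,v)$ a *drift* $\delta$, equal to $2b(a)$ if $u=0$, to $1-b(a)$ if $u=1$, and to $0$ otherwise. Give it also a *code* $c(a,u,v)\in20\mathbb Z$, such that
$$\sum_{u=0}^7(-1)^uc(a,u,v)=0\quad\text{for all }a,v,\tag2$$
and such that the codes satisfy no nontrivial integer relation of $\ell^1$ norm at most 6. Every nontrivial relation implied by (2) has norm at least 8, so a generic rational solution of (2), suitably scaled, will do.

Let $\mathcal D$ consist of the seven vectors $(1,0)$, $(2,0)$ and $(j,1)$ with $|j|\le2$. With $\tau,\tau'$ ranging over pieces, define
$$\begin{aligned}
\Delta_{(1,0)}&=\{c(\tau')-c(\tau)+\delta(\tau):\ \tau'\text{ may be right of }\tau\},\\
\Delta_{(0,1)}&=\{c(\tau')-c(\tau):\ \tau'\text{ may be above }\tau\},\\
\Delta_d&=\{c(\tau')-c(\tau)+r:\ \tau\ne\tau',\ r\in\mathbb Z,\ |r|\le4\}\quad\text{for the other }d\in\mathcal D.
\end{aligned}$$
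Let $K$ bound the absolute values of all these integers.

**Lemma A.1** *A function $h:\mathbb Z^2\to\mathbb Z$ satisfies $h(z+d)-h(z)\in\Delta_d$ for all $z$ and all $d\in\mathcal D$ if and only if $h$ or its half-turn $z\mapsto-h(-z)$ has the form*
$$h(j,i)=c(\tau(j,i))+\phi_j,\qquad\phi_{j+1}-\phi_j=\delta(\tau(j,i)),\tag3$$
*for a tiling $\tau$ by pieces. Every tiling gives such an $h$.*

*Proof.* Drifts are constant along columns, so every tiling gives a function (3). This function satisfies the constraints, which are invariant under the half-turn.

Conversely, suppose $h$ satisfies the constraints. For distinct $z,z'$ in a $3\times2$ window, write $h(z')-h(z)=c(\tau')-c(\tau)+r$ with $\tau\ne\tau'$ and $|r|\le4$. This representation is unique. Put $\alpha(z,z')=\mathbf e_{\tau'}-\mathbf e_\tau$, where the $\mathbf e_\tau$ are orthonormal.

Around a triangle in the window, the remainders $r$ sum to at most 12 in absolute value, so the codes cancel. Since there are no short relations, $\alpha(z,z')+\alpha(z',z'')=\alpha(z,z'')$. For fixed $z$, the five vectors $\alpha(z,z')$ therefore have pairwise inner product 1. Any two share exactly one of their two terms. It follows that all share the negative term or all share the positive term. Thus on the window
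$$\alpha(z,z')=\pm(\mathbf e_{\tau(z')}-\mathbf e_{\tau(z)})$$
for one sign and distinct labels $\tau(z)$.

Any three points determine the sign and their own labels. Adjacent windows share at least three points, so the sign and labels agree globally. A half-turn reverses the sign, so we may take it to be positive. The definitions of $\Delta_{(1,0)}$ and $\Delta_{(0,1)}$ now show that $\tau$ is a tiling and that (3) holds. □

### A.2. The Filter

Choose, in this order:

- a small rational $\lambda>0$, with $\gamma=\lambda^2$ and $1/\gamma$ an integer at least $K$;
- an integer $\ell\ge2$, with $q=\ell!$;
- a large integer $M\ge1/\gamma$;
- an even integer $G\ge10(K+qM+1/\gamma)$;
- a multiple $R$ of $q$ with $R\ge100JG$, where $J=4+\sum_d|\Delta_d|$.

Our polynomial is
$$F=ZA+\tfrac12B\,(X-1).$$
The factor $A$ creates stripes of width about $R$, the factor $Z$ suppresses sinusoids of short period, and $B$ tests the matching rules. The first two are
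$$A=\tfrac12(1+X)Q,\qquad Q=1-\gamma X^R+\gamma Y,$$
$$Z=1-\tfrac12N(1+X^R),\qquad N=M^{-2}\sum_{0\le a,b<M}X^{q(a-b)}.$$
On the unit circle $0\le N\le1$, and
$$|Z|^2=1-\Phi\,|1+X^R|^2,\qquad\Phi=\tfrac N2\big(1-\tfrac N2\big)\ge0.\tag4$$

The polynomial $B$ must refund exactly what $ZA$ charges for a permitted displacement. We now define these charges. With $U(r)=4|r|+2[r=0]$, put
$$U_{(1,0)}(r)=\gamma U(r)-\frac{(1-\lambda)r}{R},\qquad U_{(0,1)}=\gamma U,\qquad U_{(-1,1)}=\gamma^2U,$$
and $U_d=0$ for the other $d\in\mathcal D$. All of these are nonnegative.

Let $\chi_r(u)=\operatorname{sign}(u-r)$ on $\mathbb Z$, with $\operatorname{sign}(0)=0$, and let
$$\Gamma(r)=\langle\chi_r-\chi_0,\ \Phi(\chi_r-\chi_0)\rangle.$$
Each coefficient of $\Phi$ is bounded in absolute value by the constant term, which is at most $1/(2M)$. Hence $0\le\Gamma(r)\le2r^2/M$.

Assign to the points $a=(0,0),(1,0),(2,0),(0,1),(1,1)$ the weights $\mu_a=1,\ \gamma-1,\ -\gamma,\ \gamma,\ -\gamma$. These sum to zero, and $(1+X^R)Q=\sum(-1)^j\mu_{(j,i)}X^{jR}Y^i$. For $d\in\mathcal D$ put
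$$\nu_d=-\sum_{b-a=d}\mu_a\mu_b,\qquad V_d(r)=U_d(r)+\nu_d\Gamma(r)+\gamma.$$

For each $d=(j,i)\in\mathcal D$ and $r\in\Delta_d$, form the binomial
$$\lambda+(-1)^j\frac{V_d(r)}{4\lambda}X^{jR+r}Y^i.$$
Its coefficients are $O(\lambda)$, with a constant depending only on the tile set. Add four rational constants to the list, obtaining $P_1,\dots,P_J$, so that twice the sum of all squared coefficients equals $\lambda+2\gamma^2-7\gamma$. For small $\lambda$, Lagrange's four-square theorem allows this. Finally set
$$B=\sum_{l=1}^J\big(X^{(2l-1)G}-X^{2lG}\big)P_l.$$
We call the $2J$ shifted copies in this sum *slots*. Note that $\|B\|_1=O(\sqrt\lambda)$, uniformly in $q,M,G,R$.

### A.3. Lost Energy Counts Defects

A wall $t$ is *regular* if the box $t+[-4.5R,4.5R]\times[-1,1]$ contains exactly the following walls. For each $d=(j,i)$ with $|j|\le4$ and $|i|\le1$, there is one wall of sign $(-1)^jw_t$ at $t+(jR+r_d(t),i)$, where $|r_d(t)|\le5/\gamma$. We call it the *$d$-neighbor* of $t$. For sites of this box with $|u|\le3R/4$,
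$$s_{t+(jR+u,\,i)}=(-1)^jw_t\operatorname{sign}\big(u-r_{(j,i)}(t)-\tfrac12\big).\tag5$$

A regular wall is *perfect* if $r_d(t)\in\Delta_d$ for all $d\in\mathcal D$. A site is *empty* if its row has no wall within distance $R$ of it. A *defect* is an empty site or a wall that is not perfect. Let $\operatorname{def}(s)$ count the defects.

In a defect-free pattern on $\mathbb Z^2$, number the walls of each row consecutively, giving vertical neighbors the same number. Since $R\gg1/\gamma$, the $d$-neighbor of wall $z$ is wall $z+d$. Write the horizontal position of wall $(j,i)$ as $Rj+h(j,i)$. Then $h$ is as in Lemma A.1. Conversely, every such $h$ gives a defect-free pattern, because $K\le1/\gamma$.

**Proposition A.2** *Let $\lambda$ be small enough and then $M$ large enough, and put $E=(1+2\gamma)^2-(1-\lambda)/R$. There are $\kappa_1,\kappa_2>0$ such that every sign pattern on a torus of side $n\ge20R$ satisfies*
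$$\kappa_1\operatorname{def}(s)\ \le\ En^2-\|Fs\|^2\ \le\ \kappa_2\operatorname{def}(s).$$

*Proof.* **Step 1: expansion.** Put $v=(1+X^R)As$. By (4) and the parallelogram law,
$$\|Fs\|^2=\|Qs\|^2-\|Qw\|^2-\langle v,\Phi v\rangle+2\langle ZAs,Bw\rangle+\|Bw\|^2.$$
Let $m_t$ count the walls in the window of $R$ consecutive sites starting at $t$ in its row. Set
$$\rho_t=\frac{(1-\lambda)(m_t-1)}R+4\gamma[s_t=s_{t+(R,0)}]+4\gamma[s_t\ne s_{t+(0,1)}]+4\gamma^2[s_t=s_{t+(-R,1)}].$$
Expanding the square gives $\sum_t\rho_t=En^2-\|Qs\|^2+(1-\lambda)\|w\|^2$. If $m_t=0$ then $s_t=s_{t+(R,0)}$, so in all cases
$$\rho_t\ge\frac{(m_t-1)_+}{2R}+\gamma[s_t=s_{t+(R,0)}]+\gamma[s_t\ne s_{t+(0,1)}].\tag6$$

For a regular wall put $g_t=\sum_{d\in\mathcal D}\nu_d\Gamma(r_d(t))[r_d(t)\in\Delta_d]$, and for other walls put $g_t=0$.

Expand $\|Qw\|^2-(1-\lambda)\|w\|^2-\|Bw\|^2$ in products $w_tw_{t'}$. Assign each term to the lower wall, or to the left wall if both lie in one row. Let $\psi_t$ be the total assigned to $t$, plus $g_t-2w_t(B^*ZAs)_t$. Then
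$$En^2-\|Fs\|^2=\sum_{\text{sites}}\rho_t+\sum_{\text{walls}}\psi_t+\Big(\langle v,\Phi v\rangle-\sum_{\text{walls}}g_t\Big).\tag7$$
Since $\|ZA\|_1\le3$, we have $|\psi_t|=O(\sqrt\lambda)$, with a constant depending only on the tile set.

**Step 2: regular walls.** The *zone* of a regular wall $t$ is $\mathcal Z_t=t+[-R/4,R/4]\times\{0\}$. Distinct zones are disjoint. Write $\rho(\cdot)$ for the sum of $\rho$ over a set, and abbreviate $r_d(t)$ to $r_d$. By (5),
$$\rho(\mathcal Z_t)=-\frac{(1-\lambda)r_{(1,0)}}R+4\gamma|r_{(1,0)}|+4\gamma|r_{(0,1)}|+4\gamma^2|r_{(-1,1)}|.$$
Adding the terms assigned to $t$ from $\|Qw\|^2-(1-\lambda)\|w\|^2$ gives $\lambda+2\gamma^2+\sum_dU_d(r_d)$.

In $\|Bw\|^2$, the products within a slot assign to $t$ the amount
$$\lambda+2\gamma^2-7\gamma+\sum_dV_d(r_d)[r_d\in\Delta_d].$$
Products between different slots involve offsets $(jR+aG+r,i)$ with $|j|\le4$, $1\le|a|\le2J$, $|r|\le2K$ and $|i|\le1$. A regular wall has no wall at such an offset, so these products vanish.

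Likewise, $(B^*ZAs)_t$ is a combination of differences
$$s_{t+(jR+r-(2l-1)G,\,i)}-s_{t+(jR+r-2lG,\,i)}$$
with $|j|\le4$, $|i|\le1$ and $|r|\le K+qM+1$. Each vanishes by (5). Altogether,
$$\rho(\mathcal Z_t)+\psi_t=\sum_{d\in\mathcal D}\big(U_d(r_d)+\gamma\big)[r_d\notin\Delta_d].\tag8$$
This is zero if $t$ is perfect and at least $\gamma$ otherwise.

**Step 3: irregular walls.** Let $\mathcal B_t=t+[-7R,7R]\times[-1,1]$. We claim that a wall $t$ with $\rho(\mathcal B_t)<1/8$ is regular.

Two consecutive walls at distance at most $3R/4$ lie together in at least $R/4$ windows. By (6) they contribute at least $1/8$. So no such pair occurs in $t+[-6R,6R]\times[-1,1]$. Also, fewer than $1/\gamma$ sites of $\mathcal B_t$ trigger an indicator in (6).

Take a wall $t'$ in $t+[-5R,5R]\times\{0\}$. The pattern is constant on the $1/\gamma$ sites on each side of it. Translation by $(\pm R,0)$ reverses the value of at least one site in each of these two stretches. Hence a wall of the opposite sign lies within $1/\gamma$ of each of $t'\pm(R,0)$. In the same way, a wall of the same sign lies in each adjacent row, within horizontal distance $1/\gamma$ of $t'$.

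At most four horizontal steps and one vertical step produce all the neighbors required for regularity. There are no other walls in the box defining regularity, since each of its sites is within $3R/4$ of one of these in its row. This proves the claim.

Let $\mathcal U$ be the union of the $\mathcal B_t$ over irregular walls. The quantity $(m_t-1)_+$ counts consecutive pairs of walls in a window. Therefore at most $8\rho(\mathcal U)$ irregular walls have their next wall to the right within $3R/4$. The boxes of the remaining irregular walls cover each site at most 60 times, so by the claim they number at most $480\rho(\mathcal U)$.

Call a wall *clean* if it is regular and its zone misses $\mathcal U$. Let $\rho_0\ge\rho(\mathcal U)$ be the sum of $\rho$ outside the clean zones. Each box meets at most 60 zones, so at most $61\cdot488\,\rho_0$ walls are not clean. For small $\lambda$, their $\psi_t$ sum to at least $-\rho_0/2$.

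Empty sites lie in no zone and have $\rho_t\ge\gamma$, so they number at most $\rho_0/\gamma$. With (8), this gives
$$\sum\rho_t+\sum\psi_t\ \ge\ \gamma\,\#\{\text{clean imperfect walls}\}+\frac{\rho_0}2\ \ge\ \kappa\gamma\operatorname{def}(s)\tag9$$
for an absolute constant $\kappa>0$.

**Step 4: the last term of (7).** By the Fejér–Riesz theorem, $\Phi=\Psi^*\Psi$ for a real polynomial $\Psi(X)$ of degree at most $2qM$. Near a regular wall $t$, (5) gives
$$v_{t+(u,0)}=w_t\sum_a\mu_a\chi_{r_a}(u).$$
Because $\sum_a\mu_a=0$,
$$\sum_{t'\in\mathcal Z_t}(\Psi v)_{t'}^2=-\sum_{b-a\in\mathcal D}\mu_a\mu_b\,\Gamma(r_b-r_a).\tag{10}$$
The right side counts each unordered pair of the five points once.

Call a wall *deep* if it is perfect and its $a$-neighbors $t_a$ are perfect for all five points $a$. Then $r_b(t)-r_a(t)=r_{b-a}(t_a)$. Each map $t\mapsto t_a$ is injective on regular walls. So at most $4\operatorname{def}(s)$ perfect walls are not deep, and each of these maps sends the deep walls onto all but at most $4\operatorname{def}(s)$ perfect walls.

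Summing (10) over deep walls and reindexing therefore gives $\sum g_t$, with error $O(K^2/M)\operatorname{def}(s)$. The other sites contribute nonnegative amounts to $\|\Psi v\|^2$. The last term of (7) is thus at least $-O(K^2/M)\operatorname{def}(s)$. For large $M$, (9) yields the lower bound.

**Step 5: the upper bound.** Consider a site with no defect within distance $10R$. If it lies in a zone, the wall of that zone is deep. Otherwise it is more than $R/4$ from the nearest wall in its row, and both $\rho$ and $\Psi v$ vanish there by (5).

By (8) and Step 4, the deep walls and their zones contribute $O(\operatorname{def}(s))$ to (7). All other nonzero terms are bounded and lie within bounded distance of a defect. □

### A.4. Tiles That Cancel Every Frequency

For a pattern on $\mathbb Z^2$, let $a_L(s,\omega)$ be the average of $s_te(\omega\cdot t)$ over $[-L,L]^2$.

**Lemma A.3** *There is a tile set that tiles the plane and whose defect-free patterns all satisfy $a_L(s,\omega)\to0$ as $L\to\infty$, for every $\omega\in\mathbb R^2$.*

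*Proof.* **The bits.** Let $\zeta$ be the period-doubling substitution $0\mapsto01$, $1\mapsto00$. Let $\mathcal Y$ be the set of two-sided sequences all of whose finite subwords occur in some $\zeta^k(0)$.

The ones of any $y\in\mathcal Y$ all occupy positions of one parity. Iterating this observation, $y$ splits uniquely into words $\zeta^k(0)$ and $\zeta^k(1)$, for each $k$. These two words differ only in their last letter, and the first contains $o_k=(2^k-(-1)^k)/3$ ones. In particular, ones have density $1/3$.

Define $\Sigma_0=0$ and $\Sigma_{m+1}=\Sigma_m+y_m$. We claim that for $\alpha\notin\mathbb Z$ and any real $\theta$,
$$\frac1{|I|}\sum_{m\in I}e(\alpha\Sigma_m+\theta m)\to0\quad\text{as the interval }I\text{ grows}.\tag{11}$$
The sum over a level-$k$ word has the same modulus $T_k$ for both words. Splitting a word in half gives
$$T_{k+1}=T_k\,|1+e(\varphi_k)|,\qquad\varphi_k=\alpha o_k+2^k\theta.$$
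Since $\varphi_{k+1}-2\varphi_k=(-1)^k\alpha$, the sequence $\varphi_k$ does not tend to zero modulo 1. Hence $T_k/2^k\to0$, which gives (11).

**The tiles.** We use a theorem of Mozes (1989), as stated by Hochman & Meyerovitch (2010, Theorem 5.1 of the arXiv version). It concerns a substitution of symbols by square blocks that has unique derivation, meaning that each admissible array is a translate of the image of a unique admissible array, with the offset taken within one block. The subshift of such a substitution is the image of a shift of finite type $\Omega$ under a symbol-by-symbol map. Moreover, this map is injective on a set of full measure for every invariant measure on $\Omega$.

Apply this to $\zeta\times\zeta$, whose arrays are $(y_m,y'_l)_{m,l}$ with $y,y'\in\mathcal Y$. Recode $\Omega$ by nearest-neighbor rules, keeping only the neighbor pairs that occur. Let $b$ be the first coordinate of the symbol map. In every tiling, the bits in column $m$ then equal $y_m$ for some $y\in\mathcal Y$.

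The positions of the cuts at all levels define a continuous, shift-equivariant map $\xi$ from $\Omega$ to pairs of 2-adic integers. It determines $(y,y')$ unless one of its coordinates is an ordinary integer. Every invariant measure on $\Omega$ projects to Haar measure, so $\xi$ is injective on a set of full measure. Hence $\Omega$ has a unique invariant measure, under which the tile at the origin is a measurable function of $\xi$.

For large $k$, that tile equals a function of $\xi\bmod2^k$ outside an event of arbitrarily small probability. This event is both open and closed, so by unique ergodicity it occurs with the same small density in every tiling. Thus **every tiling agrees with a periodic array outside a set of arbitrarily small density**.

**The Fourier averages.** By Lemma A.1 we may assume (3), since a half-turn does not affect the conclusion. Translate the indices so that tile $(m,l)$ consists of the pieces at $(8m+u,2l+v)$.

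Suppose first that $\omega_1\notin\mathbb Z$. It suffices to treat $w$, because
$$a_L(w,\omega)=\tfrac12\big(e(-\omega_1)-1\big)a_L(s,\omega)+O(1/L).$$
The total drift across a tile is $1+y_m$. So wall $(8m+u,2l+v)$ has horizontal position $\phi_0+(8R+1)m+\Sigma_m$, plus a function of its piece. Its sign is $(-1)^u$, up to a global sign. Up to an error $O(L)$, the Fourier sum of $w$ is therefore
$$\sum_{m,l}H(\text{tile at }(m,l))\;e\big(\omega_1\Sigma_m+\omega_1(8R+1)m+2\omega_2l\big)$$
for a fixed function $H$, taken over a rectangle with sides of order $L$.

Replace the tiling by a periodic approximation. This changes the sum by an arbitrarily small multiple of $L^2$. The periodic array of values of $H$ is a finite combination of exponentials, and each contributes $o(L^2)$ by (11).

Now suppose $\omega_1\in\mathbb Z$. It suffices to show that the row sums of $s$ are uniformly $o(L)$. Let $c_j$ and $\delta_j$ be the codes and drifts along a row. Up to sign and a bounded error, the row sum is
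$$\sum_j(-1)^j(R+c_{j+1}-c_j+\delta_j).$$
By (2), this equals $\sum_m(3y_m-1)+O(1)$, which is $o(L)$. □

### A.5. Completing the Proof

Build $F$ from the tile set of Lemma A.3, and let $f$ be the coefficient array of $F(-X,Y)$. It has two rows. Both $A$ and $B$ vanish at $X=-1$, so $f$ has zero sum.

Put $x'_t=(-1)^{t_1}x_t$. Then $p(x)$ equals the left side of (1) at $x'$, up to a boundary error $O(n^{-1/2})$ when $n$ is odd. A defect-free pattern restricted to the torus has $O(n)$ defects. Proposition A.2 therefore gives $p^*\to\sqrt E\ge1$.

**Part (a).** Suppose $S(f)>0$. Along a sequence $n\to\infty$, there are inputs with $p(x)\to\sqrt E$ whose correlation with some sinusoid stays bounded below. Let $s$ attain the maximum in (1) at $x'$. Since $\|Fs\|\le n\sqrt E$, we obtain
$$\big\|x'-Fs/(n\sqrt E)\big\|\to0,\qquad\operatorname{def}(s)=o(n^2).$$
Applying $F$ multiplies a Fourier sum by a bounded factor, up to an error $O(n)$. Hence there are $\beta>0$ and $\omega_n\in[0,1]^2$ with
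$$\Big|\sum_{t\in[0,n)^2}s_te(\omega_n\cdot t)\Big|\ge\beta n^2.$$

Let $\mathbb P_n$ be the law of a uniformly random translate of the periodic extension of $s$. The triangle inequality gives $\mathbb E_n|a_L(s,\omega_n)|\ge\beta-O(L/n)$. Pass to a subsequence with $\omega_n\to\omega$ and $\mathbb P_n\to\mathbb P$ weakly. Then $\mathbb E|a_L(s,\omega)|\ge\beta$ for every $L$.

Being a defect is a local event, so $\mathbb P$ is supported on defect-free patterns. Lemma A.3 and dominated convergence give a contradiction.

**Part (b).** A sinusoid of frequency $\omega$ is amplified by $|F(-e(\omega_1),e(\omega_2))|$.

If $\omega_1$ has denominator at most $\ell$ in lowest terms, then $(-e(\omega_1))^q=1$. Thus $Z$ vanishes at this frequency, and the activation is $O(\sqrt\lambda)$.

Otherwise the sinusoid has amplitude $\sqrt2/n$, and the amplification is at most $1+O(\sqrt\lambda)$. Each row samples $|\cos|$ uniformly at more than $\ell$ equally spaced phases. The activation is therefore at most
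$$\big(1+O(\sqrt\lambda)\big)\sqrt2\,\Big(\frac2\pi+\frac\pi\ell\Big).$$
Taking $\lambda$ small and $\ell$ large proves (b). □

## B. Proofs of the Remaining Results

**Proposition 2.2(a).** Use (1), with $s_t\in\{0,1\}$ in the case of the ReLU. The rows decouple. The contribution of a row to $\|Fs\|^2$ is the weight of a closed walk in the de Bruijn graph on the $2^{k-1}$ binary words of length $k-1$. The largest mean weight is positive and is attained by a simple cycle, of some length $P\le2^{k-1}$.

When $P$ divides $n$, repeat this cycle identically in every row. The input $Fs/\|Fs\|$ is optimal and is a combination of at most $P$ orthogonal sinusoids. One of them has correlation at least $P^{-1/2}$ with it. □

**Proposition 2.2(b).** It suffices to treat the absolute value. Let $g$ be the largest amplification of any frequency. Cauchy–Schwarz gives $p^*\le g$. If a maximizing frequency has both coordinates in $\{0,\frac12\}$, its sinusoid has constant modulus and attains $g$. Otherwise the activation at that frequency, averaged over the phase, is $(2\sqrt2/\pi)g$. □

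**Theorem 3.1.** Whether a finite tile set tiles the plane is undecidable (Berger, 1966). Given such a set $\mathcal W$, assign bit 0 to all its tiles. Take its disjoint union with the set of Lemma A.3, allowing no contact between the two sets. Build $f$ from this union. All parameters can be chosen effectively, and $p^*\to\sqrt E$ as before.

If $\mathcal W$ does not tile the plane, every defect-free pattern satisfies the conclusion of Lemma A.3. Then $S(f)=0$ by Section A.5.

If $\mathcal W$ does tile the plane, there is a defect-free pattern $s$ whose $j$th wall in each row lies at $(R+\frac18)j+O(1)$, with a constant independent of $R$. The array $Fs$ is bounded independently of $R$. Outside a fraction $O(JG/R)$ of the sites, it equals $1+2\gamma$ times a square wave of half-period $R+\frac18$.

Let $n$ run through the multiples of $2(8R+1)$. The input with $x'=Fs/\|Fs\|$ has activation tending to $\sqrt E$. Its correlation with a sinusoid of frequency $\big(\frac12+\frac4{8R+1},0\big)$ is at least
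$$\frac{2\sqrt2}\pi-O\big(\sqrt{JG/R}\big)-o(1).$$
Since $2\sqrt2/\pi>0.9$, a large enough $R$ gives $S(f)>0.9$. An algorithm separating the two cases would decide whether $\mathcal W$ tiles the plane. □

**Corollary 3.2.** Pad a filter $f_0$ from Theorem 2.1 with zeros to size $k\times k$. Choose $\epsilon$ so that the limit superior in the definition of $S(f_0)$, at tolerance $3\epsilon$, is below $\eta$.

If $\|f-f_0\|_1<\epsilon$, the two activations differ by at most $\epsilon$ on every norm-one input, for all $n$. Every $\epsilon$-optimal input for $f$ is then $3\epsilon$-optimal for $f_0$, so $S(f)<\eta$. This open ball has positive Gaussian measure. □
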